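# SHELF LIFE AS MEMORY: THE CURSE OF DIMENSIONALITY IN PERISHABLE INVENTORY CONTROL IS UNAVOIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic programming for a perishable product takes time exponential in the product's lifetime. We prove that no deterministic algorithm avoids this dependence. The model has one product, zero lead time, lost sales, linear time-invariant costs, no setup cost, and either FIFO or LIFO issuance. Demands are independent and cyclic, with known laws supported on at most three points. For every sufficiently large fixed lifetime $m$, computing the optimal average profit or an optimal order takes time $N^{\Theta(m)}$, where $N$ is the input size with quantities written in unary. The lower bound uses no unproved complexity hypothesis. When $m$ is part of the input, the value problem is EXPTIME-complete. When all numbers are unary, the finite-horizon problem is PSPACE-complete. Moreover, no polynomial-time policy has regret $\mathrm{poly}(N)\,T^{1-\alpha}$ for any $\alpha>0$ unless PSPACE = BPP, although square-root-order regret is statistically attainable. The proofs use the age profile as a memory and the demand cycle as a program.

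## 1 INTRODUCTION

If demand were learned perfectly, could a perishable inventory be controlled efficiently? Nahmias (1975) and Fries (1975) formulated the problem as a dynamic program with one state coordinate per age group. The size of that program has motivated heuristics and approximation algorithms ever since. A large state space, however, is an obstacle to one algorithm. It leaves open whether another could exploit the very simple dynamics.

Decision-TabPFN (Anonymous, 2026) sharpens this question. That paper splits regret into a prediction term and a planning term, and it controls the first under unknown cyclic demand. Its $O(\sqrt{T\log T})$ guarantee needs a complete-horizon planner, and it leaves scalable planning open. We answer negatively in the same model, even when the demand laws and the phase are supplied.

The first obstacle is that the model seems too poor to compute. It has one scalar action, constant linear costs, and demands that remember nothing. The only memory is the shelf, and everything on it expires. We observe that holding total stock constant forces each expiring cohort to be reordered, so the age profile persists. A scheduled demand then applies a threshold to one cohort. Thresholds and small linear incentives suffice to test arbitrary conditions on the stored numbers.

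The second obstacle is that the retailer need not follow the program. Every order remains feasible, and the demand spikes that make stock worth holding occasionally corrupt the memory. We bound the gain from all deviations by one accounting inequality. The simulated computation also checks its own encoding and restarts itself.

Our contributions are: **(i)** a simulation of space-bounded interactive verifiers by FIFO and LIFO inventories; **(ii)** an unconditional $N^{\Omega(m)}$ time lower bound, which matches the standard algorithm up to a constant in the exponent; and **(iii)** strong PSPACE-completeness over finite horizons, with a resulting separation between learning demand and attaining low regret efficiently.

## 2 Related Work

**Perishable inventory.** Chao et al. (2015) and Zhang et al. (2016) give constant-factor approximations under FIFO. Bu et al. (2023) prove asymptotic optimality of base-stock policies. These papers motivate their methods by the dimension of the dynamic program. We know of no earlier proof that every algorithm must pay for that dimension.

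**Hardness of inventory problems.** Halman et al. (2009) show that nonperishable single-item stochastic control is #P-hard, and they give a fully polynomial approximation scheme. That hardness needs quantities written in binary, since a scalar dynamic program solves the unary problem in polynomial time. Önal et al. (2015) prove NP-hardness of deterministic capacitated lot sizing with expiration dates under LIFO and first-expiration-first-out issuance. With time-invariant capacities, their FIFO problem is polynomial. Our bounds cover FIFO as well as LIFO, with unary quantities, no setup cost, and no reliance on a capacity.

**Hardness of stochastic control.** Papadimitriou (1985) connects games against nature with PSPACE. Papadimitriou & Tsitsiklis (1999) prove EXPTIME-completeness for queueing networks, where the reduction is free to design the network. Here the dynamics are fixed. Deriving fixed-exponent lower bounds from the time hierarchy follows Adachi et al. (1984). Using interactive proofs to obtain gaps in stochastic optimization follows Condon et al. (1997). Kane et al. (2022) establish a computational–statistical gap in reinforcement learning using specially constructed MDPs.

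## 3 Problem Formulation

We use the lost-sales model of Anonymous (2026) with zero setup cost. The inventory $\mathbf v_{t-1}\in\mathbb Z_+^m$ lists cohorts from oldest to youngest, and $\mathbf v_0=\mathbf 0$. In period $t$, the oldest cohort, of size $e_t$, expires. An order $a_t\in\{0,\dots,A\}$ then enters as the youngest cohort. Write $S_t$ for the resulting total stock. Demand $D_t$ is served oldest first (FIFO) or youngest first (LIFO), and profit is

$$P_t=r\min\{S_t,D_t\}-ca_t-h(S_t-D_t)^+-p(D_t-S_t)^+-e\,e_t. \tag{1}$$

Demands are independent and lie in $\{0,\dots,A\}$. Their laws $F_1,\dots,F_H$ repeat with period $H$. A policy may randomize, and it knows the laws, the phase, and all past demands.

**Throughout, fix either issuance rule and any integers $r,c,e\ge0$ and $h\ge1$.** An *instance* consists of $m,A,H$, an integer $p$, and the laws, whose probabilities are rational. Its size $N$ counts $m,A,H$ in unary and all other input in binary. In a *unary instance*, $p$ and the common denominator of the probabilities are also unary.

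Write $J_T(\pi)=\mathbb E_\pi\sum_{t\le T}P_t$, $J_T^\star=\max_\pi J_T(\pi)$, and $g(\pi)=\liminf_T J_T(\pi)/T$. The model is a finite MDP. Hence $g^\star=\lim_TJ_T^\star/T$ exists and is attained by a *stationary* policy, meaning a deterministic function of phase and inventory (Puterman, 1994, Ch. 9). We study two tasks.

- **VALUE:** given an instance and a rational $\theta$, decide whether $g^\star\ge\theta$.
- **ORDER:** given an instance, a phase, and an inventory, output an order, so that the stationary policy defined by these outputs attains $g^\star$.

**Verifiers.** A verifier $\mathcal V$ is a Turing machine with a read-only input $\xi$ of length $n$ and a binary work tape, initially zero. At each step it receives a bit from a prover and then a fresh fair coin, which the prover also sees. It uses at most $s$ work cells and halts within $R$ steps, after which it idles. Let $\mathrm{val}(\xi)$ be its largest acceptance probability over all provers. It *verifies* a language if $\mathrm{val}=1$ on members and $\mathrm{val}\le1/2$ on nonmembers.

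We use two published theorems about such public-coin verifiers.

**Fact 3.1** (Goldwasser et al., 2015)**.** *Every language in P has a verifier with $s=O(\log n)$ and $R=\mathrm{poly}(n)$.*

**Fact 3.2** (Lund et al., 1992; Shamir, 1992)**.** *Every language in PSPACE has a verifier with $s,R=\mathrm{poly}(n)$.*

## 4 THE SHELF MACHINE

This section treats stock targets as binding and assigns an artificial score to orders. Section 5 produces both the targets and the score from the demand laws.

### 4.1 From stock targets to cohort operations

Group time into *passes* of $m$ periods, numbered $0,\dots,m-1$ within each pass. *Cell $i$* is what remains of the cohort most recently ordered in a period numbered $i$. Thus period $i$ discards cell $i$ and refills it.

Fix an integer $M\ge2$. A *schedule* is a list of passes in which every period has a *target* $n_t$ and a *nominal demand*. These are $M$ and $0$ unless stated otherwise. A period is *pinned* unless it is declared *free*. A free period has the default target and demand, a weight $w_t\in\{-1,0,1\}$, and the *score*

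$$\sigma_t=w_t\big(\min\{S_t,2M\}-M\big). \tag{2}$$

Pinned periods score zero. A *violation* is a pinned period with $S_t\ne n_t$ or a free period with $S_t>2M$. An execution is *on schedule* if it starts with $M$ units, all its demands are nominal, and it has no violation.

For $1\le j\le2J$, where $m\ge4J+2$, *register $j$* consists of cells $2j-1$ and $2j$. Its content $x_j$ is their total. The remaining cells are padding. Under FIFO, cell $2j-1$ is the register's *scratch* cell and cell $2j$ is its *store* cell. Under LIFO the roles are reversed.

Table 1: **Three elementary schedules.** Here $1\le i<4J$ and $0\le d\le M$.

| Operation | FIFO | LIFO |
|---|---|---|
| MOVE$(i,w)$ | One pass. Period $i$ is free with weight $w$. | Same as FIFO. |
| CUT$(j,d)$ | Two passes. The target is $M+d$ from period $2j$ of the first through period $2j-2$ of the second. The last of these periods has nominal demand $d$. | One pass. The target is $M+d$ in periods $2j-1$ and $2j$. Period $2j$ has nominal demand $d$. |
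| COIN | CUT$(2,M)$, then one pass in which period 1 has a fair bit as nominal demand. | CUT$(2,M)$, then one pass in which period 2 has target $M+1$ and a fair bit as nominal demand. |

The *outcome* of COIN is its demand bit under FIFO and the complementary bit under LIFO.

**Lemma 4.1** (Cohort operations)**.** *Executed on schedule, each operation ends with $M$ units and acts as follows.*

1. *MOVE$(i,w)$ permits exactly the redistributions of units between cells $i$ and $i+1$. It scores $w$ times the increase in cell $i$.*
2. *CUT$(j,d)$ changes the scratch and store contents of register $j$ from $(u,u')$ to $((u-d)^+,\,u'+\min\{u,d\})$ and changes no other cell.*
3. *If $x_1=0$ and $x_2\ge1$, COIN transfers its outcome from register 2 to register 1 and changes no other register.*

### 4.2 From cohort operations to tests

**Lemma 4.2** (Arbitrary tests)**.** *There are schedules with the following behavior on schedule.*

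1. *SHARE$(j)$ permits exactly the redistributions of $x_j+x_{j+1}$ between these two registers. It scores zero.*
2. *For any $X\subseteq\{0,\dots,M\}$, TEST$(j,X)$ has $O(JM)$ passes and changes no register content. Its score never exceeds a fixed integer, called its par, and is at most par minus one if $x_j\notin X$. Par is attainable if $x_j\in X$ and the padding is empty.*

A cut between two moves gives a best score of either $(x-d)^+$ or $2x-(x-d)^+$ on a register holding $x$. Sums of these functions represent the indicator of any set, up to an affine term. Adding the same linear term on all other registers makes it constant, because total stock is conserved. This step supplies nonconvexity without a setup cost.

### 4.3 From tests to verification

Fix a verifier $\mathcal V$. Take an input $\xi$ with space bound $s$ and time bound $R=2^\ell$, enlarging $s$ so that $\ell\le s$. Choose an integer *word length* $b\ge2\log_2(n+s)+b_{\mathcal V}$, where the constant $b_{\mathcal V}$ depends only on $\mathcal V$.

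**Proposition 4.3** (One verifier step per cycle)**.** *In time $2^{O(b)}$ one can construct a schedule of $H$ periods, an integer $\Theta^\star$, and an inventory $\mathbf v^\circ$ of $M$ units, with*

$$m=O(1+s/b),\qquad M,\ H,\ |\Theta^\star|\le2^{O(b)}.$$

*The schedule consists of operations from Table 1, including exactly one COIN, followed by one default pass. Call a repetition of it a cycle. Call a cycle perfect if it is on schedule and scores $\Theta^\star$. Then:*

1. *Every on-schedule cycle scores at most $\Theta^\star$.*
2. *If $\mathrm{val}(\xi)=1$ and demands are nominal, some policy started at $\mathbf v^\circ$ makes every cycle perfect.*
3. *Every starting inventory determines an index $1\le i\le R$ such that, if the next $i$ cycles are perfect, they end at $\mathbf v^\circ$.*
4. *Any $R$ consecutive perfect cycles started at $\mathbf v^\circ$ describe an accepting interaction of $\mathcal V$. In each cycle the verifier's coin is the outcome of COIN, and the prover's bit is $x_1$ at a fixed earlier period.*

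*The lifetime can be increased to any larger value, at the price of a factor polynomial in that value in the other bounds.*

Each register holds $\Theta(b)$ bits, so a short lifetime with moderately large cohorts stores a long work tape. Item 3 prevents a policy from paying once to corrupt the memory and then benefiting forever.

## 5 Separating Correct Computation from Profitable Deviation

### 5.1 Can demand alone enforce a schedule?

For the schedule of Proposition 4.3, put

$$\kappa=c+e,\qquad\Lambda=\kappa+h,\qquad W=1+|\Theta^\star|+MH,\qquad\varepsilon=\frac h{2W},$$

$$\Gamma=10\Lambda mMH,\qquad\Delta=\frac{\varepsilon}{16RH},\qquad p=\left\lceil\frac{2\Gamma(h+\Lambda)}{\Delta}\right\rceil. \tag{3}$$

Set $A=2M$, $\bar p=p+r+e+h$, and $\delta=(h+\Lambda)/\bar p$. Then $\Gamma\delta\le\Delta/2$.

Independently in each period, draw the nominal demand and occasionally replace it by a larger one, called a *probe*:

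- In a pinned period, demand is $n_t$ with probability $\delta$.
- In a free period, demand is $2M$ with probability $(h+\varepsilon w_t)/\bar p\le\delta$.

The resulting demands are independent and cyclic, and each takes at most three values. In a pinned period, the probe puts a kink in expected cost at the target. In a free period, it offsets the holding cost and leaves a reward of $\varepsilon$ per unit of score.

### 5.2 Does any deviation pay?

**Lemma 5.1** (Profit accounting)**.** *There is a rational $g_0$, computable in time polynomial in the size of the construction, with the following properties. Let $T$ be a multiple of $H$, and let $\mathrm{Bad}$ count the cycles up to $T$ that are not perfect. Every policy satisfies*

$$J_T(\pi)\le Tg_0-\varepsilon\,\mathbb E_\pi[\mathrm{Bad}]+\Gamma(1+\delta T). \tag{4}$$

*If $\mathrm{val}(\xi)=1$, some policy satisfies $J_T(\pi)\ge Tg_0-\Gamma(1+\delta T)$.*

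A violation costs at least $h$, which covers all the score it can gain in two cycles. Savings in purchasing and expiration costs telescope. Eq. (4) does not use the order cap, so it also holds for unlimited orders.

Let $T_0$ be the least multiple of $2RH$ that is at least $2\Gamma/\Delta$.

**Theorem 5.2** (Perishable inventory simulates verification)**.** *The instance above is computable in time $2^{O(b)}$. It has $m=O(1+s/b)$ and $A,H\le2^{O(b)}$. The numbers $p$, $1/\Delta$, $T_0$, and the common denominator of its probabilities are at most $R\,2^{O(b)}$. For every multiple $T$ of $T_0$:*

1. *If $\mathrm{val}(\xi)=1$, then $J_T^\star/T\ge g_0-\Delta$.*
2. *If $\mathrm{val}(\xi)\le1/2$, then $J_T^\star/T\le g_0-3\Delta$.*
3. *From at most $H$ evaluations of a stationary policy $\pi$, one can compute a bit $\beta(\pi)$ with this property: if every prover whose first bit is $\beta(\pi)$ is accepted with probability at most $1/2$, then $J_T(\pi)/T\le g_0-3\Delta$.*

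*The lifetime can be increased as in Proposition 4.3.*

## 6 From Simulation to Planning Lower Bounds

### 6.1 An unconditional bound in the lifetime

Running times refer to deterministic multitape Turing machines. A polynomially equivalent machine model changes only the constants in the exponents.

**Theorem 6.1** (The curse of dimensionality)**.** *There are constants $\gamma>0$ and $m_0$ such that the following hold under FIFO and under LIFO.*

1. *VALUE and ORDER can be solved in time $N^{O(m)}$.*
2. *For every fixed $m\ge m_0$, neither can be solved in time $O(N^{\gamma m})$ on instances of lifetime $m$.*
3. *With $m$ part of the input, VALUE is EXPTIME-complete, and ORDER is EXPTIME-hard under polynomial-time Turing reductions. In particular, neither has a polynomial-time algorithm.*

*The lower bounds hold even if every demand takes at most three values.*

ORDER asks for one order at one state. Its lower bound therefore does not come from the size of a policy table.

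### 6.2 Hardness with small numbers

The instances of Theorem 6.1 use penalties and inverse precisions as large as $N^{O(m)}$. The next result keeps all numbers polynomial.

**Theorem 6.2** (Finite horizons)**.** *Consider unary instances with a unary horizon $T$.*

1. *Deciding whether $J_T^\star\ge\theta$ is PSPACE-complete, and estimating $J_T^\star$ within $\pm1$ is PSPACE-hard. There is no fully polynomial approximation scheme for $J_T^\star$ unless P = PSPACE.*
2. *Under the Exponential Time Hypothesis, there is $\gamma'>0$ such that, for every sufficiently large fixed $m$, this estimate cannot be computed in time $O((N+T)^{\gamma'm})$.*

### 6.3 A computational barrier to low regret

On unary instances, Theorem 6.3 of Anonymous (2026) gives regret $\mathrm{poly}(N)\sqrt{T\log T}$ without knowledge of the demand laws. A much weaker guarantee is already out of reach for efficient policies.

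**Theorem 6.3** (Low regret requires hard planning)**.** *Fix $\alpha>0$ and $k\ge1$. Suppose that, for every unary instance and horizon $T$, a policy $\pi$ satisfies*

$$J_T^\star-J_T(\pi)\le N^kT^{1-\alpha}. \tag{5}$$

1. *If one randomized algorithm, given the instance and $T$, computes these policies' orders in time $\mathrm{poly}(N,T)$, then PSPACE = BPP.*
2. *If each of these policies is computed by some Boolean circuit of size $\mathrm{poly}(N,T)$, then PSPACE = MA.*

**Consequences for learned controllers.** Item 1 applies to every polynomial-time combination of predictor, proposer, and planner. Barring the stated collapse, no proposer makes the checked complete-horizon rule of Anonymous (2026) efficient in the worst case. Item 2 allows unlimited training on the particular instance. It thus limits what polynomial-size, finite-precision policy networks can represent.

## 7 DISCUSSION AND CONCLUSION

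Finite lifetime limits how much the current stock can be worth, and this makes demand learning statistically manageable. The same feature gives the stock an age profile that can store a general computation. For exact control, the exponential dependence on lifetime in the classical dynamic program is necessary.

These are worst-case results. The hard instances have a long demand cycle, a positive holding cost, a large shortage penalty, and no early disposal. They do not exclude approximation within a fixed relative error, and the constant $m_0$ is not small enough to say anything about three-day lifetimes. Identically distributed demand, a bounded shortage penalty, and optional disposal are not settled here.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked, and no claim rests on an experiment.

## A End-to-End Proof of the Lower Bounds

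### A.1 Cohort operations

*Proof of Lemma 4.1.* Suppose a pinned target equals the stock at the end of the preceding period. The order must then equal the expiring cohort, so the cell is copied unchanged. This covers every period not discussed below. Each operation ends in a pinned period with target $M$ and no demand, so it ends with $M$ units.

**MOVE.** Let cells $i,i+1$ hold $u,u'$, and let the two orders be $a,a'$. The stock in period $i$ is $M-u+a$, and the next target forces $a+a'=u+u'$. Conversely, any such nonnegative pair keeps the stock in period $i$ within $[0,2M]$. The score is $w(a-u)$.

**CUT.** Under either rule, the target rises by $d$ in the period that refills the store cell, which becomes $u'+d$. Under FIFO, demand arrives when the scratch cell is oldest and the store cell is second oldest. Under LIFO, it arrives when they are youngest and second youngest. In both cases it takes $\min\{u,d\}$ units from the scratch cell and the remainder from the store cell. The stock returns to $M$, with the stated contents.

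**COIN.** The initial cut puts all of register 2 in its store cell. Let $\zeta$ be the demand bit.

Under FIFO, the oldest cells in period 1 are $2,3,4$, and the first two are empty. Demand takes $\zeta$ from cell 4. The target in period 2 then puts $\zeta$ in cell 2.

Under LIFO, period 2 orders one unit into the empty cell 2, and $1-\zeta$ remains after demand. The target in period 3 then reduces cell 3, the store cell of register 2, by $1-\zeta$. □

### A.2 Tests from thresholds and conservation

*Proof of Lemma 4.2.* SHARE$(j)$ is MOVE$(2j-1,0)$, MOVE$(2j+1,0)$, MOVE$(2j,0)$. The first two moves can gather the two registers in the adjacent cells $2j$ and $2j+1$. The third can then divide their total arbitrarily.

Next consider this routine on a register $j$ that holds $x$ units:

1. Apply CUT$(j,M)$, which empties the scratch cell.
2. Apply a move within the register, scoring $w_1$ times the increase in the scratch cell.
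3. Apply CUT$(j,d)$.
4. Apply another such move, with weight $w_2$.

These moves are MOVE$(2j-1,w_i)$ under FIFO and MOVE$(2j-1,-w_i)$ under LIFO. Let $u,u'\in\{0,\dots,x\}$ be the scratch contents chosen in steps 2 and 4. The register still holds $x$ units, and the score is

$$w_1u+w_2\big(u'-(u-d)^+\big).$$

For $(w_1,w_2)=(0,-1)$, the maximum is $(x-d)^+$. Call this the *convex* routine. For $(1,1)$, the score is $\min\{u,d\}+u'$, with maximum $2x-(x-d)^+$. Call this the *concave* routine.

Let $\varphi$ be the indicator of $X$. On $\{0,\dots,M\}$,

$$\varphi(x)=\varphi(0)+\sum_{d=0}^{M-1}\eta_d(x-d)^+,$$

where $\eta_0=\varphi(1)-\varphi(0)$ and $\eta_d=\varphi(d+1)-2\varphi(d)+\varphi(d-1)$ for $d\ge1$. Each $\eta_d$ is an integer in $[-2,2]$. Put $\lambda=2\sum_d(-\eta_d)^+\le4M$.

On register $j$, TEST$(j,X)$ runs $|\eta_d|$ routines with threshold $d$ for each $d$. They are convex if $\eta_d>0$ and concave if $\eta_d<0$. On every other register it runs $\lambda$ convex routines with threshold zero. No routine changes a register content, so the maxima add. The best total score is

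$$\varphi(x_j)-\varphi(0)+\lambda\sum_ix_i. \tag{A.1}$$

We have $\sum_ix_i\le M$, with equality when the padding is empty. The claims follow with par equal to $1-\varphi(0)+\lambda M$. □

### A.3 The verifier schedule

*Proof of Proposition 4.3.* Say that TEST$(j,X)$ *passes* if $x_j\in X$.

**Variables.** Put $B=4^b$, $C=B^2$, and $M=JC$, with $J$ specified below. Let $\rho_j=1$ for odd $j$ and $\rho_j=B$ for even $j$. An inventory of $M$ units *encodes* $z_1,\dots,z_J\in\{0,\dots,B-1\}$ if

$$x_{2j-1}=\rho_jz_j,\qquad x_{2j}=C-\rho_jz_j\qquad(1\le j\le J). \tag{A.2}$$

Its padding is then empty. Let $\mathbf v^\circ$ encode the zero assignment with all units in store cells. Call $x_{2j-1}+x_{2j}$ the *$j$th pair total*.

We build three instructions.

*CHOOSE$(j,Z)$* consists of

SHARE$(2j-1)$, TEST$(2j-1,\{C\})$, TEST$(2j,\{0\})$, SHARE$(2j-1)$, TEST$(2j-1,\rho_jZ)$.

Its tests can pass only if the $j$th pair total is $C$. In that case, the passing executions set $z_j$ to an arbitrary element of $Z$.

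*RANDOM* is CHOOSE$(1,\{0\})$ followed by COIN. If its tests pass, Lemma 4.1 shows that it sets $z_1$ to the outcome of COIN.

*CHECK$(j,E)$* is defined for a relation $E\subseteq\{0,\dots,B-1\}^2$. Put

$$X=\{C-\rho_jz:0\le z<B\},\qquad Y=\{\rho_{j+1}z':0\le z'<B\},$$

$$\widehat E=\{C-\rho_jz+\rho_{j+1}z':(z,z')\in E\}.$$

The instruction has three stages:

1. TEST$(2j,X)$, TEST$(2j+1,Y)$.
2. SHARE$(2j)$, TEST$(2j,\widehat E)$, TEST$(2j+1,\{0\})$.
3. SHARE$(2j)$, TEST$(2j,X)$, TEST$(2j+1,Y)$.

Since $\{\rho_j,\rho_{j+1}\}=\{1,B\}$, addition is injective on $X\times Y$. If all tests pass, both registers are therefore restored to their initial contents. From an encoding, a passing execution exists exactly when $(z_j,z_{j+1})\in E$.

No passing execution of these instructions changes any pair total. This holds whether or not the starting inventory is an encoding.

**Gates.** Odd variables hold *words* in $\Sigma=\{0,\dots,2^b-1\}$. Even variables are temporaries, whose values we identify with $\Sigma^2$. For even $j$ and any function $f:\Sigma^2\to\Sigma^2$, a *gate* does the following:

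1. CHOOSE $z_j$ freely. Use two CHECKs to require $z_j=(z_{j-1},z_{j+1})$.
2. CHOOSE $z_{j-1},z_{j+1}\in\Sigma$. Use two CHECKs to require $(z_{j-1},z_{j+1})=f(z_j)$.
3. CHOOSE $z_j=0$.

From an encoding, a passing execution exists, and every passing execution applies $f$ to the two adjacent words.

**Layout.** Let $k=\lceil s/\lfloor b/2\rfloor\rceil$ and $J=2k+3$, so that $m=8k+14$ suffices. The $k+2$ words are a *port* $z_1$, a *control* $z_3$, and $k$ *blocks*.

Each block holds $\lfloor b/2\rfloor$ work-tape bits and up to $\lfloor b/2\rfloor$ bits of an $\ell$-bit clock, with lower-order clock bits in earlier blocks. The control holds the verifier's state, its two head positions, a prover bit, a coin, a flag, and a carry. These fields fit by the choice of $b$. The zero assignment represents the initial configuration with clock zero.

**One cycle.** The schedule has seven steps.

1. Test that $x_{2j-1}\in\Sigma$ for odd $j$ and that $x_{2j-1}=0$ for even $j$.
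2. Apply CHOOSE$(1,\{0,1\})$. A gate copies this prover bit to the control and clears the port.
3. Apply RANDOM. A gate copies the coin to the control, clears the port, sets the flag to 0, and sets the carry to 1.
4. Use $k$ gates to swap the control past the blocks. Each gate adds the carry to that block's clock bits and updates the carry. If the flag is 0 and the work head lies in that block, the gate also performs one verifier step and sets the flag to 1.
5. Use $k$ gates to swap the control back. Each clears its block if the carry is 1.
6. Test on register 5, which holds the control, that the carry is 0 or the state is accepting. A gate then clears the control if the carry is 1.
7. Apply CUT$(j,M)$ to every register, and append a default pass.

The input $\xi$ is built into the gate tables. If the state or head fields are meaningless, the verifier step is skipped, while the clock and the clearing work as described. After step 4, the carry is 1 exactly when the clock has wrapped to zero.

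There are $O(k)$ instructions of $O(JM)$ passes each, and $k\le s\le2^b$. This gives the size and time bounds. Additional padding cells give any larger lifetime.

**Correctness.** Let $\Theta^\star$ be the sum of the pars. Only tests contribute to the score, so Lemma 4.2 gives item 1. It also shows that every test passes in a perfect cycle.

In a perfect cycle the pair totals never change. Each is verified to equal $C$ at some time, since every variable undergoes a CHOOSE. They therefore all equal $C$ at the start. Together with step 1, this shows that a perfect cycle starts from an encoding whose odd variables are words. It then performs exactly the described computation.

If the starting inventory is not such an encoding, the next cycle is not perfect, and item 3 holds vacuously with $i=1$. Otherwise, let $i$ be $R$ minus the encoded clock. The clock wraps in the $i$th perfect cycle, all variables are cleared, and step 7 leaves $\mathbf v^\circ$. This proves item 3.

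From $\mathbf v^\circ$, $R$ perfect cycles perform $R$ verifier steps. The clock wraps in the last of them, so step 6 certifies acceptance. This proves item 4.

If $\mathrm{val}(\xi)=1$, some deterministic prover is accepted on every coin sequence. Supply its bits in step 2, restart it after every wrap, execute all instructions so that their tests pass, and attain par in each test. This proves item 2. □

### A.4 Accounting for arbitrary policies

*Proof of Lemma 5.1.* Let $\mathrm{Probe}$ and $\mathrm{Viol}$ count the probes and violations up to $T$. Then $\mathbb E[\mathrm{Probe}]\le\delta T$. Define the *shortfall* $f_t=(n_t-S_t)^+$ in pinned periods and $f_t=0$ in free periods.

**A profit identity.** Put

$$G_t(S)=\mathbb E\big[h(S-D_t)^++(p+r+e)(D_t-S)^+\big].$$

Every ordered unit is sold, expires, or remains in $\mathbf v_T$. Also, $S_t$ is independent of $D_t$. Eliminating expirations from Eq. (1) gives

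$$J_T(\pi)=(r+e)\sum_t\mathbb ED_t+\mathbb E\Big[e\|\mathbf v_T\|_1-\kappa\sum_ta_t-\sum_tG_t(S_t)\Big]. \tag{A.3}$$

**Stock costs.** The usual newsvendor identity is

$$G_t(S+1)-G_t(S)=h-\bar p\Pr(D_t>S).$$

In a pinned period, the nominal demand is below $n_t$. The increment is thus at most $h-\bar p\delta=-\Lambda$ for $S<n_t$, and it equals $h$ for $S\ge n_t$. In a free period, it equals $-\varepsilon w_t$ for $S<2M$ and $h$ otherwise. Since stocks are integers and $\Lambda=\kappa+h$,

$$G_t(S_t)-G_t(n_t)\ge-\varepsilon\sigma_t+\kappa f_t+h\mathbf 1\{t\text{ is a violation}\}. \tag{A.4}$$

Equality holds when $t$ is not a violation. Moreover, when $S$ is at least the largest nominal demand of the period, $\Pr(D_t>S)\le\delta$, so the increment lies in $[-\Lambda,\Lambda]$.

**Purchases.** For each pass, define its *nominal purchase* $o$. Under FIFO, $o$ is the pass's last target. Under LIFO, it is the last target plus the realized nominal demand of the pass. It does not depend on the policy. We claim that, on every path,

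$$\sum_ta_t\ge\sum_{\text{passes}}o+(S_T-M)^+-\sum_tf_t-M\cdot\mathrm{Probe}. \tag{A.5}$$

Let $t_1$ be the last period of a pass. By then, all cohorts from earlier passes have expired. The purchases of the pass therefore equal $S_{t_1}$ plus the number of its own units sold before $t_1$. Also,

$$S_{t_1}=n_{t_1}+(S_{t_1}-n_{t_1})^+-f_{t_1}.$$

Under FIFO, summing over passes and using $n_T=M$ already gives Eq. (A.5).

Under LIFO, every pass has $n_{t_1}=M$. Let $t_0$ be the last period of the previous pass, with $S_0=0$. A pass has at most one period $t$ with positive nominal demand $d$. For that period, $t<t_1$ and $n_t\ge M+d$. At most $S_{t_0}$ of the units present at $t$ come from earlier passes. The number from the current pass is thus at least

$$S_t-S_{t_0}\ge d-f_t-(S_{t_0}-M)^+.$$

LIFO sells these units first. Unless $t$ is a probe, at least $d-f_t-(S_{t_0}-M)^+$ of them are therefore sold. If $t$ is a probe, we use the trivial lower bound $d-M$. In all cases, the purchases of the pass are at least

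$$o+(S_{t_1}-M)^+-(S_{t_0}-M)^+-\sum_{t\in\text{pass}}f_t-M\cdot\#\{\text{probes in the pass}\}.$$

The positive parts telescope, which proves Eq. (A.5).

In a perfect cycle, each pass purchases exactly $o$. Indeed, the proof of Lemma 4.1 shows that its nominal demand takes only units from the previous pass under FIFO, and only units from the current pass under LIFO.

**The upper bound.** Define $g_0$ by the following sums over one cycle:

$$Hg_0=(r+e)\sum_t\mathbb ED_t-\kappa\sum_{\text{passes}}\mathbb E\,o-\sum_tG_t(n_t)+\varepsilon\Theta^\star. \tag{A.6}$$

Let $\Theta_q$ be the score of cycle $q$. Substitute Eqs. (A.4) and (A.5) into Eq. (A.3), and use $e\|\mathbf v_T\|_1\le eM+\kappa(S_T-M)^+$. The shortfall terms cancel, leaving

$$J_T(\pi)\le Tg_0+eM+\mathbb E\Big[\varepsilon\sum_q(\Theta_q-\Theta^\star)-h\,\mathrm{Viol}+\kappa M\,\mathrm{Probe}\Big]. \tag{A.7}$$

A cycle other than the first is on schedule if neither it nor the period just before it contains a probe or violation. That preceding period has target $M$ and no nominal demand, so it supplies the required starting total. Hence at most $1+2(\mathrm{Viol}+\mathrm{Probe})$ cycles are off schedule.

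Scores are integers, and $\Theta_q\le MH$ always. Proposition 4.3(1) and the definition of $W$ give

$$\Theta_q-\Theta^\star\le-\mathbf 1\{q\text{ is not perfect}\}+W\mathbf 1\{q\text{ is off schedule}\}.$$

Since $2\varepsilon W=h$, the violation terms in Eq. (A.7) cancel. We obtain

$$J_T(\pi)\le Tg_0-\varepsilon\,\mathbb E[\mathrm{Bad}]+eM+h/2+(h+\kappa M)\delta T,$$

which implies Eq. (4).

**The lower bound.** Suppose $\mathrm{val}(\xi)=1$. A policy can recognize a probe, because its size differs from every nominal value of that period. Define the *reset rule* as follows: order $M$ in every period, except in the cycle's final pass, where the orders are the cells of $\mathbf v^\circ$. A probe-free cycle under this rule ends at $\mathbf v^\circ$.

Use the reset rule in the first cycle. After any probe, use it for the rest of that cycle and all of the next. At all other times, follow the policy of Proposition 4.3(2), started afresh after each reset. All but at most $1+2\,\mathrm{Probe}$ cycles are then perfect.

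For cycle $q$, put

$$X_q=\kappa\Big(\sum a_t-\sum o\Big)+\sum\big(G_t(S_t)-G_t(n_t)\big)+\varepsilon\Theta^\star,$$

with sums over that cycle. Eqs. (A.3) and (A.6) give $J_T(\pi)\ge Tg_0-\mathbb E\sum_qX_q$. A perfect cycle has $X_q=0$, by the equality cases above.

In every period this policy orders at most $2M$, so $S_t\le2mM$. It also keeps $S_t$ at or above the largest nominal demand of the period, where $G_t$ is $\Lambda$-Lipschitz. Every cycle therefore has

$$X_q\le2\kappa MH+2\Lambda mMH+h\le\Gamma/2.$$

It follows that $\mathbb E\sum_qX_q\le\Gamma(1+\delta T)$. □

### A.5 From a policy to a prover

*Proof of Theorem 5.2.* The size bounds follow from Proposition 4.3 and Eq. (3). A common denominator of the probabilities is $2W\bar p$. For $T\ge T_0$ we have $\Gamma(1+\delta T)\le\Delta T$, so Lemma 5.1 gives item 1.

For item 2, fix a policy and a window of $2R$ consecutive cycles. Condition on the history before the window, and let $i$ be the index from Proposition 4.3(3). If one of the first $i$ cycles is not perfect, the window contains a bad cycle. Otherwise, condition also on these $i$ cycles, which end at $\mathbf v^\circ$.

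Construct a prover that privately simulates the next $R$ cycles. It draws the probes and the policy's randomness itself. At the period specified in Proposition 4.3(4), it sends 1 if $x_1=1$ and sends 0 otherwise. It then receives the verifier's coin and sets the nominal demand bit so that COIN has that outcome.

This simulation has the correct conditional law and uses no future verifier coin. Whenever all $R$ simulated cycles are perfect, the verifier accepts. That event therefore has probability at most $1/2$.

Each window thus contains a bad cycle with probability at least $1/2$. There are $T/(2RH)$ disjoint windows, so

$$\varepsilon\,\mathbb E[\mathrm{Bad}]\ge\frac{\varepsilon T}{4RH}=4\Delta T.$$

Eq. (4) now gives item 2.

For item 3, run $\pi$ from $\mathbf v^\circ$ at the start of a cycle, without probes, until the prover's bit is read. This happens before COIN, so the run is deterministic and takes at most $H$ evaluations. Let $\beta(\pi)$ be the bit sent. Every perfect cycle of $\pi$ started at $\mathbf v^\circ$ sends this bit. We may therefore make the prover above always send $\beta(\pi)$ first, and it is still accepted whenever all $R$ cycles are perfect. The same window bound follows. □

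### A.6 The unconditional lower bound

*Proof of Theorem 6.1.* The MDP has at most $H(A+1)^m$ states and $A+1$ actions. Linear programming computes its optimal gain and an optimal stationary policy in time polynomial in its explicit description (Puterman, 1994, Ch. 9). This proves item 1 and membership in EXPTIME.

**The reduction.** Let $\mathcal L$ consist of the triples $\xi=\langle\mathcal M,\omega,\tau\rangle$, with $\tau$ in binary, such that the deterministic machine $\mathcal M$ accepts $\omega$ within $\tau$ steps. This language is EXPTIME-hard.

When inputs are padded with $\tau$ extra symbols, both $\mathcal L$ and its complement are in P. Apply Fact 3.1 to both, and simulate the head position on the padded input by a binary counter. This gives two fixed verifiers, for $\mathcal L$ and its complement, with

$$s,\ \ell=O(\log n+\log\tau).$$

Take the least admissible word length $b$. Since $\log_2\tau\le n$, we have $b=\Theta(\log n)$. Theorem 5.2 constructs, in time $O(n^{C_1})$, an instance with

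$$m=O(1+\log\tau/\log n). \tag{A.8}$$

Neither $C_1$ nor the constant in Eq. (A.8) depends on $\mathcal M$.

For VALUE, use the verifier for $\mathcal L$. Letting $T\to\infty$ in Theorem 5.2 shows that $\xi\in\mathcal L$ exactly when $g^\star\ge g_0-2\Delta$.

For ORDER, use a verifier that reads the prover's first bit as a claim. It runs the verifier for $\mathcal L$ if the bit is 1 and the verifier for the complement if it is 0. Its value is always 1, so an optimal stationary policy has $g(\pi)\ge g_0-\Delta$. A false claim is accepted with probability at most $1/2$. By Theorem 5.2(3), $\beta(\pi)$ must be the true claim. Thus at most $H$ calls to ORDER decide $\mathcal L$. This proves item 3.

**Fixed lifetime.** For every integer $q\ge1$, the time hierarchy theorem (Hartmanis & Stearns, 1965) gives a language $\mathcal L_q$ that is decidable in time $O(n^{3q})$ but not in time $O(n^q)$. For all long inputs $\omega$, it reduces to $\mathcal L$ with one fixed machine and $\tau=|\omega|^{3q+1}$. By Eq. (A.8), the resulting lifetime is at most $C_2q$, where $C_2$ does not depend on $q$.

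Given a large $m$, put $q=\lfloor m/C_2\rfloor$ and pad the lifetime to exactly $m$. For fixed $m$, the construction time, $H$, and $N$ remain $O(n^{C_1})$. An $O(N^{\gamma m})$ algorithm for either task would decide $\mathcal L_q$ in time

$$O\big(n^{C_3+C_1\gamma m}\big),$$

where $C_3$ is independent of $m$ and covers the construction and the $H$ calls. Take $\gamma=1/(2C_1C_2)$. The exponent is then $C_3+m/(2C_2)$, which is at most $q$ for all sufficiently large $m$. This contradicts the choice of $\mathcal L_q$ and proves item 2. □

### A.7 Finite horizons and regret

*Proof of Theorem 6.2.* Evaluate the Bellman recursion depth first. It has depth $T$, and each level stores an inventory and a few rationals. Their denominators divide the $T$th power of the common denominator of the probabilities. The problem is therefore in PSPACE.

For hardness, apply Theorem 5.2 to a verifier from Fact 3.2, with $b=\Theta(\log n)$ and $T=T_0$. Since $R$ is polynomial, the instance and horizon have polynomial unary size. The two cases of $J_T^\star$ are separated by $2\Delta T_0\ge4\Gamma>2$, so an estimate within $\pm1$ distinguishes them. Because $|J_T^\star|$ is polynomially bounded, a fully polynomial approximation scheme would supply such an estimate. This proves item 1.

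The Exponential Time Hypothesis states that, for some $c_0>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{c_0\nu})$ (Impagliazzo & Paturi, 2001). Remove repeated clauses, so that $n=\mathrm{poly}(\nu)$. A verifier that stores an assignment and checks the clauses has $s=O(\nu)$ and $R=\mathrm{poly}(\nu)$.

Fix a large $m$ and take $b=\lceil C_4\nu/m\rceil$, which is admissible for large $\nu$. For a large enough constant $C_4$, Theorem 5.2 gives lifetime at most $m$, which we pad to $m$. The construction time and $N+T_0$ are $O(2^{C_5\nu/m})$, with $C_5$ independent of $m$. An $O((N+T)^{\gamma'm})$ algorithm would then decide 3-SAT in time $O(2^{C_5(\gamma'+1/m)\nu})$. For $\gamma'=c_0/(2C_5)$ and large $m$, this contradicts the hypothesis. □

*Proof of Theorem 6.3.* Take a language in PSPACE and construct the unary instance used for Theorem 6.2(1). Choose a polynomially large multiple $T$ of $T_0$ with $N^kT^{-\alpha}\le\Delta$. For members of the language, Eq. (5) and Theorem 5.2 give

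$$J_T(\pi)/T\ge g_0-2\Delta.$$

For nonmembers, every policy has $J_T(\pi)/T\le g_0-3\Delta$.

Per-period profits and $1/\Delta$ are polynomially bounded, and the demand laws can be sampled with exponentially small error. By Hoeffding's inequality, polynomially many independent simulations estimate $J_T(\pi)/T$ within $\Delta/3$ with probability at least $2/3$. Under the hypothesis of item 1, this decides the language in BPP.

Under the hypothesis of item 2, Merlin sends a circuit that maps the date, past demands, and random bits to an order. Arthur clips its outputs to $\{0,\dots,A\}$ and runs the same simulations. Every circuit defines an admissible policy, so on a nonmember every circuit is rejected with probability at least $2/3$. On a member, the assumed circuit is accepted with probability at least $2/3$. The language is therefore in MA.

Both BPP and MA are contained in PSPACE, which gives the stated equalities. □
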